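# Differentially Private Selection from Split Histograms: Two Curators Pay for Every Count or Need Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private selection of the most frequent of $d$ items when the data is split among $K$ curators, each holding $n$ events that are arbitrary sets of items. A single curator can achieve additive error $O(\log(d)/\epsilon)$. We show that for every fixed $K\ge2$, even with unlimited interaction, the optimal worst-case error under $(\epsilon,\delta)$-differential privacy is $\Theta(\min\{n,\ d/\epsilon,\ \sqrt{d\ln(1/\delta)}/\epsilon\})$, provided that $\epsilon\le1$, $\delta\le n^{-2}$, and $n,d$ are large. This is the rate for publishing the whole histogram.

We then identify the cryptography needed to do better. Consider two polynomial-time curators with security parameter $\kappa$ and $d=\omega(\log\kappa)$. Any computationally private protocol whose error is below $n/2$ and is $O(\sqrt{d\log\kappa}/\epsilon)$ implies oblivious transfer, while error $\omega(\sqrt{d\log\kappa}/\epsilon)$ needs no assumption. We also find the optimal dependence on $K$ in a high-dimensional regime, and we derive lower bounds for continual top-$k$ algorithms that merge separately privatized substreams.

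## 1 Introduction

The counts that an analyst wants to rank are often stored in several places. Two hospital networks may want to know which diagnosis is most common across their combined records, although neither may expose a patient to the other. Each network could find its own top diagnosis under differential privacy (DP) with very little error. In this work we ask what it costs to find the top diagnosis of the two together.

An *event* is a subset of the items $[d]$, and its size is not restricted. Each of $K$ curators holds a stream of $n$ events. The curators exchange messages and then announce an item. The error is the amount by which that item's total count falls short of the largest total count. Each curator's events must stay private from the others. With one curator, the Exponential Mechanism [25] has error $O(\log(d)/\epsilon)$. With a fixed number of curators, each could publish all $d$ of its counts, for which the error rate per count is [28]

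$$R(n,d,\epsilon,\delta):=\min\Big\{n,\ \frac d\epsilon,\ \frac{\sqrt{d\ln(1/\delta)}}{\epsilon}\Big\}.$$

The two rates are exponentially far apart as functions of $d$. Table 1 shows where the truth lies.

| | Unbounded adversary | Polynomial-time adversary |
|---|---|---|
| One curator | $O(\log(d)/\epsilon)$ [25] | $O(\log(d)/\epsilon)$ [25] |
| Two curators | $\Theta(R)$ (Theorem 2) | Error below $n/2$ and $O(\sqrt{d\log\kappa}/\epsilon)$ implies oblivious transfer (Theorem 3) |
| $K$ curators | $\Theta(\min\{Kn,\sqrt{Kd\Lambda}/\epsilon\})$ (Theorem 4) | $O(\log(d)/\epsilon)$ given oblivious transfer [14] |

*Table 1: Error of selection, with $\Lambda=\min\{n\epsilon,\ln(1/\delta)\}$. Each new entry holds in the parameter range of its theorem.*

Our question comes from Cardoso and Rogers [7]. To release top-$k$ lists under continual observation, their `MetaAlgo` runs a one-shot DP algorithm on each cell of a tree of substreams and merges the results. Henzinger, Sricharan and Steiner [19] noted that the winners of the cells need not include the winner of their union. One might hope to repair this by letting the cells answer follow-up questions. The cells then act as curators in an interactive protocol.

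Interaction is the main obstacle to a lower bound. A summary that is published once must encode every count, because the remaining data could push any item to the top. Jain et al. [20] use this idea in their lower bound for continual release. In a conversation, however, a curator can adapt its answers to the other side's data, and the argument no longer applies.

Polynomial lower bounds for selection are known in the local model [30], in the pan-private and robust shuffle models [8], and for non-interactive protocols in the multi-server model of [27], see [9]. Those results apply to i.i.d. data. Ours concern worst-case data, but they need only two parties and allow any number of rounds. Asi et al. [1] study selection through restricted query interfaces. Damgård et al. [10] give accurate selection protocols for servers with an honest majority.

McGregor et al. [24] proved the basic limits of two-party DP. On $n$ one-bit records, inner product needs error $\tilde\Omega(\sqrt n)$, and under pure DP some function of sensitivity one needs error $\Omega(n)$. The second result uses an information bound that does not hold in general when $\delta>0$. For computational DP, sufficiently accurate protocols for XOR imply oblivious transfer (OT) [15, 16]. For inner product, error well below $\sqrt n$ implies key agreement [17], and error $O(n^{1/6})$ implies OT [18]. For selection, we obtain OT all the way up to the error that is achievable without cryptography.

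Our method combines two known tools. We plant one bit per curator in a random item, as in the set disjointness bound of Bar-Yossef et al. [2]. We fill the other items with Tardos's fingerprinting code [29], whose use in DP is due to Bun, Ullman and Vadhan [4]. A selection protocol then computes the AND of the planted bits. If it also revealed a bit that the AND should hide, an efficient tracing attack would violate DP.

Our contributions are as follows. First, for fixed $K\ge2$, $\delta\le n^{-2}$ and large $n,d$, the optimal error is $\Theta(R)$. This remains true if we allow any fixed approximation factor below $K$, whereas factor $K$ is achievable with logarithmic error. Second, for two curators and $d=\omega(\log\kappa)$, we locate the error at which OT becomes necessary. Third, we find the optimal dependence on $K$ when $n\epsilon\ge1$, $\delta\le(Kn)^{-3}$ and $d\gg\Lambda\ln^2d$. Finally, we apply these results to `MetaAlgo` and to interactive multi-server protocols.

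## 2 Preliminaries

Throughout, $0<\epsilon\le1$, and $\ln(1/\delta)=\infty$ when $\delta=0$. Events may be empty. We write $h^u$ for the number of events, over all curators, that contain item $u$, and we set $h^*=\max_uh^u$.

In a protocol, the curators use independent private coins and exchange messages for any finite number of rounds. They follow the protocol, and the output is announced to everyone. The *transcript* lists all messages. The *view against curator $i$*, written $V_i$, consists of the transcript and the inputs and coins of all curators other than $i$. Two inputs are *$i$-neighbors* if one is obtained from the other by emptying one event of curator $i$.

**Definition 2.1** ([24, 26]). A protocol is $(\epsilon,\delta)$-DP if, for all $i$, all $i$-neighbors $x,x'$ and all tests $f$ with values in $[0,1]$,

$$\mathbb E f(V_i(x))\le e^\epsilon\,\mathbb E f(V_i(x'))+\delta .$$

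A polynomial-time protocol with security parameter $\kappa$ is *$\epsilon$-computationally DP* if, for every polynomial size bound, this inequality holds with a negligible $\delta(\kappa)$ for all tests computed by randomized circuits of that size.

**Definition 2.2.** A protocol is *$(c,\alpha)$-accurate* if, on every input, its output $u$ satisfies $c\,h^u\ge h^*-\alpha$ with probability at least $2/3$. It has *error $\alpha$* if it is $(1,\alpha)$-accurate.

Suppose that $x'$ is obtained from $x$ by emptying $b$ events of curator $i$. Applying Definition 2.1 $b$ times to the same test gives

$$\mathbb E f(V_i(x))\le e^{b\epsilon}\,\mathbb E f(V_i(x'))+\delta_b,\qquad \delta_b:=be^{b\epsilon}\delta. \tag{1}$$

The probability of a transcript $\pi$ has the *product form* $\prod_i q_i(x_i,\pi)$, where $q_i$ collects the conditional probabilities of curator $i$'s messages. For real-valued messages, these are densities. The product form is preserved when the curators draw their inputs independently. Given the inputs and the transcript, the curators' coins are also independent, so $V_i$ can be generated from the transcript and the other curators' inputs. Hence a protocol is $(\epsilon,\delta)$-DP exactly when its transcript is.

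We use the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which satisfies $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$. We include the short proof of the next lemma.

**Lemma 2.1** (Jayram [21]). *Let $P_S(\pi)=\prod_{i=1}^K q_i(\mathbf 1\{i\in S\},\pi)$ be a probability distribution for each $S\subseteq[K]$. Then $H(P_S,P_{S'})=H(P_\emptyset,P_{S\cup S'})$ for disjoint $S,S'$, and*

$$H^2(P_\emptyset,P_{[K]})\le4\sum_iH^2(P_\emptyset,P_{\{i\}}).$$

*Proof.* The first claim follows from the pointwise identity $P_SP_{S'}=P_\emptyset P_{S\cup S'}$.

Take disjoint sets $S_1,\dots,S_M$ with $M$ even, and let $v_a=\sqrt{P_{S_a}}-\sqrt{P_\emptyset}$. Then

$$\sum_{a<a'}H^2(P_\emptyset,P_{S_a\cup S_{a'}})=\sum_{a<a'}\|v_a-v_{a'}\|^2\le M\sum_a\|v_a\|^2 .$$

A random perfect matching contains each pair with probability $1/(M-1)$. We can therefore merge the sets in pairs while multiplying $\sum_a\|v_a\|^2$ by at most $M/(M-1)$. Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. The total factor is at most $\prod_{s\ge1}(1-2^{-s})^{-1}<4$. ∎

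By OT we mean oblivious transfer that is secure against semi-honest polynomial-size adversaries. It is enough to construct a weak version.

**Definition 2.3.** An *$\eta$-weak OT* is a polynomial-time protocol without inputs in which Alice obtains bits $(x_0,x_1)$ and Bob obtains bits $(s,y)$. For all large $\kappa$, we require $\Pr[y\ne x_s]\le\eta$. We also require that any polynomial-size circuit family guesses $s$ from Alice's view, or $x_{1-s}$ from Bob's view, with probability at most $1/2+\eta$ for all large $\kappa$.

**Lemma 2.2** (Wullschleger [31]). *There is a constant $\eta_0>0$ such that an $\eta_0$-weak OT implies OT.*

The definition in [31] also gives the adversary the bit $y\oplus x_s$. This changes a guessing probability by at most $\eta$, which we absorb into $\eta_0$.

## 3 Halving Mechanism: Selection without Cryptography

We start with the upper bounds, which use standard tools. Each curator will publish unbiased estimates for a shrinking set of items.

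**Lemma 3.1.** *Given a set of $s$ items, a curator can publish $(\epsilon,\delta)$-DP unbiased estimates of its counts for these items, each with variance*

$$O\big(s\min\{s,\ \ln(2/\delta),\ 1+n\epsilon\}/\epsilon^2\big).$$

*Proof.* The Laplace and Gaussian mechanisms give the first two bounds [12].

For the third, split the stream into at most $1+n\epsilon$ groups of at most $\lceil1/\epsilon\rceil$ consecutive events. For each group, choose one of the $s$ items uniformly, add $\mathrm{Lap}(1/\epsilon)$ noise to its count in the group, and add $s$ times the result to that item's estimate. Each event affects one noisy count, so this is $\epsilon$-DP. The estimates are unbiased, and each group contributes variance at most $s(\lceil1/\epsilon\rceil^2+2/\epsilon^2)$. ∎

To avoid a union bound over the items, we use the median elimination method of Even-Dar, Mannor and Mansour [13].

> **Algorithm 1: `Halve`; return a top item**
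>
> 1. Pad the items with dummies of count zero to get a set $S_0$ whose size is a power of two.
> 2. For $t=0,1,\dots$, while $|S_t|>1$:
>    - Each curator applies Lemma 3.1 to $S_t$ with $\epsilon_t=0.1\cdot0.9^t\epsilon$ and $\delta_t=2^{-t-1}\delta$.
>    - Let $S_{t+1}$ be the half of $S_t$ with the largest summed estimates.
> 3. Return the last item, or item 1 if the last item is a dummy.

**Theorem 1.** *For $\delta\in[0,1/2]$, `Halve` is $(\epsilon,\delta)$-DP and has error*

$$O\Big(\sqrt{Kd\,\min\{d,\ \ln(1/\delta),\ 1+n\epsilon\}}\,/\epsilon\Big).$$

*Proof.* Privacy follows from basic composition.

Let $\sigma$ be the expression inside the $O(\cdot)$. In round $t$, every summed estimate has variance at most $\sigma_t^2=O((t+1)\,1.62^{-t}\sigma^2)$. Set $\beta_t=0.01\cdot0.9^t$ and $\alpha_t=\sigma_t/\sqrt{\beta_t}$, and call an item *bad* if its estimate errs by more than $\alpha_t$. By the Chebyshev and Markov inequalities, with probability at least $1-3\beta_t$ the best item of $S_t$ is not bad and fewer than half of the items are bad.

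In that case, either the best item survives, or some survivor that is not bad has an estimate at least as large. The best remaining count thus drops by at most $2\alpha_t$. Finally, $\sum_t3\beta_t\le0.3$ and $\sum_t\alpha_t=O(\sigma)$. ∎

Merging local winners is much cheaper, but it loses a factor of $K$.

**Lemma 3.2.** *There is an $\epsilon$-DP protocol that is $(K,\,O(K\log(dK)/\epsilon))$-accurate.*

*Proof.* Each curator selects an item from its own data with the Exponential Mechanism and publishes that item's local count with Laplace noise, spending $\epsilon/2$ on each step. Return the item with the largest published count. With probability at least $2/3$, its local count is within $O(\log(dK)/\epsilon)$ of the largest local count at any curator. The latter is at least $h^*/K$. ∎

## 4 Meta Algorithm for Computing AND from Selection

We now turn any selection protocol $\Pi$ into a protocol for the AND of $K$ bits. Let $d'\ge d/2$ be the largest power of two less than $d$. The construction takes parameters $\gamma\in(0,1/10]$ and $\lambda\in[1,\gamma^2d']$, from which we define

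$$b=\min\{n,\lfloor\lambda/\epsilon\rfloor\},\qquad m=\min\big\{\lfloor n/b\rfloor,\lfloor\gamma\sqrt{d'/\lambda}\rfloor\big\},\qquad N=mb,\qquad\tau=\gamma/m .$$

These choices give

$$b\epsilon\le\lambda\le\tau^2d',\qquad \min\Big\{\frac n2,\ \frac{\gamma\sqrt{d'\lambda}}{4\epsilon}\Big\}\le N\le n. \tag{2}$$

Indeed, if $m=\lfloor n/b\rfloor$ then $N\ge n/2$. Otherwise $b<n$, both minima take their second value, and each floor loses at most a factor of 2.

Let $\theta^-=\arcsin\sqrt\tau$ and $\theta^+=\pi/2-\theta^-$. Each curator will build $m$ sets and repeat each of them $b$ times. This repetition is how Steinke and Ullman [28] obtain the dependence on $\ln(1/\delta)$.

> **Algorithm 2: `PlantAND`; return the AND of bits $a_1,\dots,a_K$**
>
> 1. Curator 1 announces a uniform item $j\in[d']$. It also announces an independent uniform *owner* in $[K]$ for each item of $[d']\setminus\{j\}$.
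> 2. Each curator $i$ privately builds $m$ sets, which start empty.
>    - For each item $u$ that it owns, it draws $\theta_u$ uniformly from $[\theta^-,\theta^+]$. It puts $u$ in each set independently with probability $p_u=\sin^2\theta_u$.
>    - If $a_i=1$, it puts $j$ in all of its sets.
>    - If $i=1$, it puts item $d$ in all of its sets.
> 3. Each curator forms a stream from $b$ copies of each of its sets, padded with empty events.
> 4. Run $\Pi$. Return 1 if it outputs $j$, and 0 otherwise.

### 4.1 Privacy Analysis

Changing $a_i$ changes $N$ events, which can be far too many for group privacy to help. We show that the bit is nevertheless hidden when all the other bits are zero. Write $W_i(a)$ for the view against curator $i$ in `PlantAND`, and $e_i$ for the $i$th unit vector.

**Lemma 4.1.** *Suppose that $\Pi$ is $(\epsilon,\delta)$-DP and $n^{3/2}e^\lambda\delta\le\gamma^{3/2}$. Then for every $i$ and every test $f$ with values in $[0,1]$,*

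$$\big|\mathbb Ef(W_i(e_i))-\mathbb Ef(W_i(0))\big|\le14K\gamma .$$

*Proof.* Consider an experiment with no planted item, in which every item of $[d']$ has an independent uniform owner and is sampled as in step 2. Fix the owners and the coins that the other curators use in step 2. Let $\mathcal J$ be the set of items owned by $i$, and let $x_{\ell j}$ indicate whether its $\ell$th set contains $j$.

For each $j\in\mathcal J$, the other curators have no occurrence of $j$. Their view of $\Pi$ can therefore be presented as a view of `PlantAND` in which $j$ was announced and their bits are zero. Let $f_j$ be the value of $f$ on that view. Define

$$s_{\ell j}=\frac{x_{\ell j}-p_j}{\sqrt{p_j(1-p_j)}},\qquad Z_\ell=\sum_{j\in\mathcal J}f_j\,s_{\ell j}.$$

Given the angles, the $s_{\ell j}$ are independent with mean 0 and variance 1, and $|s_{\ell j}|\le\tau^{-1/2}$.

We first bound $\mathbb EZ_\ell$ using privacy. Let $Z'_\ell$ be the same statistic, with the same $s_{\ell j}$, when $\Pi$ is run with the $b$ copies of set $\ell$ emptied. Given the angles, the view in that run is independent of $(s_{\ell j})_j$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\tau Z'_\ell}\le e^{\tau^2d'}$. Using $y_+\le e^{\tau y}/\tau$, we get

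$$\mathbb E(Z'_\ell-2\tau d')_+\le\tau^{-1}e^{-\tau^2d'} .$$

Once the angles and all the sets are fixed,

$$\varphi=\frac{(Z_\ell-2\tau d')_+}{d'\tau^{-1/2}} \tag{3}$$

is a $[0,1]$-valued test of the view of $\Pi$. We apply (1) to $\varphi$ and average over the angles and sets:

$$\mathbb EZ_\ell\le2\tau d'+e^{b\epsilon}\tau^{-1}e^{-\tau^2d'}+d'\tau^{-1/2}\delta_b .$$

By (2) and $\lambda\ge1$, the middle term is at most $\tau^{-1}\le\tau d'$. Since $bm^{3/2}\le n^{3/2}$, the hypothesis gives $\delta_b\le\tau^{3/2}$, so the last term is also at most $\tau d'$. Summing over $\ell$ gives

$$\sum_{\ell=1}^m\mathbb EZ_\ell\le4\gamma d'. \tag{4}$$

Next we relate this sum to the advantage of $f$. Let $g_j(\theta)=\mathbb E[f_j\mid\theta_j=\theta]$. The angle $\theta_j$ affects $f_j$ only through the bits $x_{1j},\dots,x_{mj}$. Differentiating the probabilities of these bits gives

$$g_j'(\theta)=2\,\mathbb E\Big[f_j\sum_\ell s_{\ell j}\ \Big|\ \theta_j=\theta\Big].$$

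We integrate over $\theta$ and use (4):

$$\sum_{j\in\mathcal J}\big(g_j(\theta^+)-g_j(\theta^-)\big)=2(\theta^+-\theta^-)\sum_\ell\mathbb EZ_\ell\le4\pi\gamma d' .$$

Now average over the owners and coins that we fixed. Each item belongs to $\mathcal J$ with probability $1/K$. So for a uniform $j$, conditioned on being owned by $i$, the mean of $g_j(\theta^+)-g_j(\theta^-)$ is at most $4\pi K\gamma$.

At $\theta_j=\theta^+$, all the bits $x_{\ell j}$ equal 1 except with probability at most $m\tau=\gamma$. With those bits all equal to 1, the view given to $f$ is distributed as $W_i(e_i)$. In the same way, $\theta^-$ corresponds to $W_i(0)$. Hence

$$\mathbb Ef(W_i(e_i))-\mathbb Ef(W_i(0))\le(4\pi K+2)\gamma<14K\gamma .$$

Replacing $f$ by $1-f$ gives the other direction. ∎

The proof applies privacy only to the tests (3), which are efficient whenever $f$ is.

**Lemma 4.2.** *Let $K$ and $\gamma$ be constants, and let $n$, $d$ and $e^\lambda$ be polynomially bounded in $\kappa$. If $\Pi$ is $\epsilon$-computationally DP, then the conclusion of Lemma 4.1 holds for every polynomial-size $f$ and all large $\kappa$.*

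*Proof.* Hard-wire the owners, the other curators' sampling coins and the numbers $s_{\ell j}$. The test (3) then makes at most $d'$ calls to $f$, so it has polynomial size. Definition 2.1 provides a negligible $\delta$ for that size, and $n^{3/2}e^\lambda\delta\le\gamma^{3/2}$ for large $\kappa$.

Carrying out the sampling and the arithmetic to $\kappa$ bits changes all expectations negligibly. The gap between $(4\pi K+2)\gamma$ and $14K\gamma$ absorbs this change. ∎

### 4.2 Utility Analysis

**Lemma 4.3.** *Suppose that $\Pi$ is $(c,\alpha)$-accurate with $\alpha<\min\{1,K-c\}\,N$. Then `PlantAND` is correct with probability at least $2/3$ on the all-ones input and on the all-zeros input.*

*Proof.* Every item other than $j$ has count at most $N$, and item $d$ has count exactly $N$. On the all-ones input, $h^j=KN$, so an accurate output $u$ has $c\,h^u\ge KN-\alpha>cN$. This forces $u=j$. On the all-zeros input, $h^j=0$, and an accurate output has $c\,h^u\ge N-\alpha>0$. This forces $u\ne j$. ∎

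## 5 Fixed Number of Curators, Unbounded Adversary

By the product form, a transcript that hides each bit separately cannot reveal that all the bits have changed. This gives our first main result.

**Theorem 2.** *Fix $K\ge2$ and $1\le c<K$. Let $n,d$ be sufficiently large, $0<\epsilon\le1$ and $0\le\delta\le n^{-2}$. The optimal $\alpha$ for a $(c,\alpha)$-accurate $(\epsilon,\delta)$-DP protocol is $\Theta(R(n,d,\epsilon,\delta))$. All constants depend only on $K$ and $c$.*

*Proof.* The upper bound follows from Theorem 1 and the trivial error $Kn$.

For the lower bound, set

$$\gamma=\frac1{1100K^2},\qquad\lambda=\min\Big\{\gamma^2d',\ \tfrac18\ln(1/\delta)\Big\}.$$

For large $n$ and $d$, we have $\lambda\ge1$ and $n^{3/2}e^\lambda\delta\le n^{3/2}\delta^{7/8}\le n^{-1/4}\le\gamma^{3/2}$. By (2), $N=\Omega(R)$.

Suppose that $\alpha<\min\{1,K-c\}N$. Let $P_S$ be the transcript distribution of `PlantAND` when exactly the curators in $S$ hold a 1. Lemma 4.3 gives $\mathrm{TV}(P_\emptyset,P_{[K]})\ge1/3$. Lemma 4.1 gives $\mathrm{TV}(P_\emptyset,P_{\{i\}})\le14K\gamma$ for each $i$. By Lemma 2.1,

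$$\frac19\le H^2(P_\emptyset,P_{[K]})\le8\sum_i\mathrm{TV}(P_\emptyset,P_{\{i\}})\le112K^2\gamma<\frac19,$$

which is a contradiction. ∎

Together with Lemma 3.2, this shows that the factor $K$ obtained by merging local winners is exactly where the dependence on $d$ changes from polynomial to logarithmic.

The lower bound $\Omega(R)$ also holds for estimating the top count $h^*$. If $\Pi$ estimates $h^*$ with error less than $N/2$, let step 4 return 1 when the estimate exceeds $3N/2$. The conclusion of Lemma 4.3 still holds, and the rest of the proof is unchanged. For $d\ge n^2$, this function of sensitivity one therefore requires error $\Omega(n)$ from two curators under approximate DP.

## 6 Two Curators, Polynomial-Time Adversary

Against efficient adversaries, a protocol that hides the inputs of an AND is no longer contradictory. Secure AND is known to be complete for two-party computation [22]. We need a version of this fact that tolerates some error and some leakage.

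Call a two-party protocol an *$\eta$-weak AND* if it runs in polynomial time and has two properties for all large $\kappa$:

- On each input, its public output is wrong with probability at most $\eta$.
- A polynomial-size test of the view of a party with input 0 distinguishes the other party's two inputs with advantage at most $\eta$.

> **Algorithm 3: `WeakOT`; return correlated bits**
>
> 1. Alice draws uniform bits $x_0,x_1$, and Bob draws uniform bits $s,y$.
> 2. For each $(v,w)\in\{0,1\}^2$, they run the weak AND. Alice's input is $\mathbf 1\{x_v\ne w\}$ and Bob's input is $\mathbf 1\{(v,w)=(s,y)\}$.
> 3. If all four outputs are 0, they accept and keep their bits. Otherwise they start again, for at most $\kappa$ attempts.

**Lemma 6.1.** *For a constant $0<\eta\le1/16$, `WeakOT` turns an $\eta$-weak AND into a $10\eta$-weak OT.*

*Proof.* Consider one attempt. All four true AND values are 0 exactly on the event $G=\{y=x_s\}$, which has probability $1/2$. Conditioned on $G$, the triple $(x_0,x_1,s)$ is uniform.

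Condition on $G$ and on $(x_0,x_1)$. Changing $s$ changes Bob's input only in the runs $(0,x_0)$ and $(1,x_1)$, and Alice's input is 0 in both. By a hybrid argument, she guesses $s$ with probability at most $1/2+\eta$.

Now condition on $G$ and on $(s,y)$. Changing $x_{1-s}$ changes Alice's input only in the two runs with $v=1-s$, and Bob's input is 0 in both. So he guesses $x_{1-s}$ with probability at most $1/2+\eta$.

Acceptance differs from $G$ with probability at most $4\eta$. Conditioning on acceptance in place of $G$ thus changes the joint distribution by at most $8\eta$ in total variation. An accepted attempt has error at most $8\eta$ and guessing probabilities at most $1/2+9\eta$. The rejected attempts are independent of it and can be simulated efficiently. All $\kappa$ attempts are rejected with probability at most $(3/4)^\kappa$. ∎

We can now state our second main result.

**Theorem 3.** *Let $K=2$. Let $n$, $d$ and $1/\epsilon\ge1$ be efficiently computable and polynomially bounded functions of $\kappa$, with $d=\omega(\log\kappa)$.*

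1. *If an $\epsilon$-computationally DP protocol has error $\alpha$, where $\alpha<n/2$ and $\alpha=O(\sqrt{d\log\kappa}/\epsilon)$, then OT exists.*
2. *If OT exists, then some $\epsilon$-computationally DP protocol has error $O(\log(d)/\epsilon)$.*
3. *For every efficiently computable $\alpha=\omega(\sqrt{d\log\kappa}/\epsilon)$, some $\epsilon$-computationally DP protocol has error $\alpha$ for all large $\kappa$, with no assumption.*

*Proof.* For part 1, let $\eta=\min\{\eta_0/10,1/16\}$. Choose an odd constant $M$ such that the majority of $M$ independent trials, each wrong with probability at most $0.4$, is wrong with probability at most $\eta$. Set $\gamma=\eta/(28M)$ and $\lambda=A\lceil\log_2\kappa\rceil$ for a constant $A$.

Then $e^\lambda$ is polynomial in $\kappa$. Also $\lambda\le\gamma^2d'$ for large $\kappa$, because $d=\omega(\log\kappa)$. By (2) and the two hypotheses on $\alpha$, a large enough $A$ ensures that $N>\alpha$.

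By Lemma 4.3, `PlantAND` errs with probability at most $1/3$ on $(0,0)$ and on $(1,1)$. By Lemma 4.2, a party with input 0 has advantage at most $28\gamma$ in distinguishing the other party's inputs. The output is part of that party's view, so the error on $(1,0)$ and on $(0,1)$ is at most $1/3+28\gamma\le0.4$. The majority of $M$ independent runs has error at most $\eta$ and advantage at most $28\gamma M=\eta$. It is therefore an $\eta$-weak AND, and Lemmas 6.1 and 2.2 give OT.

For part 2, use OT to evaluate the Exponential Mechanism securely on the combined data [14, 26], sampling its output to within negligible statistical distance.

For part 3, run `Halve` with $\ln(1/\delta)=\min\{\kappa,\,c_0(\alpha\epsilon)^2/d\}$ for a small constant $c_0$. This $\delta$ is negligible, and Theorem 1 gives error at most $\alpha$. To obtain a polynomial-time protocol, round the messages to $\kappa$ fractional bits and sample them to within negligible statistical distance. ∎

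## 7 Many Curators, Unbounded Adversary

We now let $K$ grow and show that the factor $\sqrt K$ in Theorem 1 is necessary. Total variation is too coarse for this purpose, so we use Fisher information. The next lemma is a form of the score attack [5, 6]. Lemma 2.1 was used in a related way for distributed and locally private estimation in [3, 11].

Suppose that each curator's stream consists of $b$ copies of each of $m$ random sets, padded with empty events. Curator $i$ puts item $j$ in each of its sets with probability $p_{ij}\in[1/4,3/4]$, and all these choices are independent. Let $P$ be the distribution of the transcript, and let $I_{ij}=\mathbb E(\partial\ln P/\partial p_{ij})^2$.

**Lemma 7.1.** *If the protocol is $(\epsilon,\delta)$-DP and $\lambda\ge\max\{1,b\epsilon\}$, then for every $i$,*

$$\sum_jI_{ij}\le29\,m^2(\lambda+d\delta_b).$$

*Proof.* Let $y_\ell\in\mathbb R^d$ be the indicator vector of curator $i$'s $\ell$th set, minus its mean. Let $\mu_\ell(\pi)=\mathbb E[y_\ell\mid\pi]$, with value 0 on transcripts that cannot occur. Define

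$$Y=4\langle\mu_\ell,y_\ell\rangle-2\|\mu_\ell\|^2 .$$

Then $\mathbb EY=2\,\mathbb E\|\mu_\ell\|^2$ and $Y\le2\|y_\ell\|^2\le2d$.

Let $Y'$ be the same statistic when the copies of set $\ell$ are emptied. The transcript is then independent of $y_\ell$, so Hoeffding's lemma gives $\mathbb Ee^{Y'}\le1$. Hence $\mathbb E(Y'-\lambda)_+\le e^{-\lambda}$. Applying (1) to the test $(Y-\lambda)_+/(2d)$ for each fixed input, and averaging, gives $\mathbb EY\le\lambda+1+2d\delta_b$. Therefore $\mathbb E\|\mu_\ell\|^2\le\lambda+d\delta_b$.

Finally,

$$\frac{\partial\ln P}{\partial p_{ij}}=\frac{\sum_\ell\mu_{\ell j}}{p_{ij}(1-p_{ij})}.$$

The claim follows from Cauchy–Schwarz and $(16/3)^2<29$. ∎

**Lemma 7.2.** *Let $Q=\lfloor K/2\rfloor$, $d\ge10$, $mb\le n$, $0<\Delta\le1/2$ and $\lambda\ge\max\{1,b\epsilon\}$. Suppose that*

$$Km^2\Delta^2(\lambda/d+\delta_b)\le\frac1{2000}\qquad\text{and}\qquad Qm\Delta^2\ge9\ln(10d). \tag{5}$$

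*Then every $(\epsilon,\delta)$-DP protocol has error at least $bQm\Delta/3$.*

*Proof.* Group the curators into $Q$ pairs, and give any remaining curator empty events. For the paired curators, write $p_{ij}=1/4+\Delta z_{ij}$ with $z_{ij}\in[0,1]$, and let $P_z$ be the transcript distribution.

We draw $z$ at random. Independently for each pair and each item $j$, choose one member of the pair uniformly to be *active*. The active member's $z_{ij}$ is uniform on $[0,1]$, and its partner's is 0. Let $z^{(j)}$ be $z$ with all the parameters of item $j$ set to 1.

We first show that $P_z$ and $P_{z^{(j)}}$ are close on average. Consider the path on which $z_{ij}$ runs from 0 to 1, the partner's parameter for $j$ is 0, and all other parameters are as in $z$. Let $L_{ij}$ be its Hellinger length. The squared speed along this path is $\Delta^2I_{ij}/4$, so

$$\mathbb EL_{ij}^2\le\frac{\Delta^2}4\,\mathbb E[I_{ij}\mid i\text{ is active for }j]\le\frac{\Delta^2}2\,\mathbb EI_{ij}.$$

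Take a pair $\{i,i'\}$ and vary only its two parameters for item $j$. Their current value is within Hellinger distance $L_{ij}+L_{i'j}$ of $(0,0)$. By the first claim of Lemma 2.1, the distance from $(0,0)$ to $(1,1)$ equals the distance from $(1,0)$ to $(0,1)$, which is also at most $L_{ij}+L_{i'j}$. Moving this pair to $(1,1)$ thus has squared distance at most $8(L_{ij}^2+L_{i'j}^2)$.

Now apply the second claim of Lemma 2.1, treating each pair as one party. It gives $H^2(P_z,P_{z^{(j)}})\le32\sum_iL_{ij}^2$. Averaging over $z$ and a uniform $j$, Lemma 7.1 and (5) yield

$$\mathbb E\,H^2(P_z,P_{z^{(j)}})\le464\,Km^2\Delta^2(\lambda/d+\delta_b)<\frac14. \tag{6}$$

Suppose that the error is less than $bQm\Delta/3$. Under $z^{(j)}$, the expected count of $j$ exceeds that of every other item by at least $bQm\Delta$. Each count is $b$ times a sum of $2Qm$ independent bits. By Hoeffding's inequality, it deviates by $bQm\Delta/3$ in a given direction with probability at most $e^{-Qm\Delta^2/9}\le1/(10d)$.

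So with probability at least $0.9$, item $j$ leads by at least $bQm\Delta/3$. The protocol therefore outputs $j$ with probability at least $0.6$ under $z^{(j)}$. Under $z$, it outputs the uniformly chosen $j$ with probability $1/d\le0.1$. The average total variation distance is thus at least $1/2$, which contradicts (6). ∎

It remains to choose the parameters.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $K\ge2$, $1/n\le\epsilon\le1$, $0\le\delta\le(Kn)^{-3}$ and $\Lambda=\min\{n\epsilon,\ln(1/\delta)\}$. If $Kn\ge C$, $d\ge C$ and $d\ge C\Lambda\ln^2d$, then the optimal error of an $(\epsilon,\delta)$-DP protocol is*

$$\Theta\Big(\min\Big\{Kn,\ \frac{\sqrt{Kd\Lambda}}\epsilon\Big\}\Big),$$

*with absolute constants.*

*Proof.* The upper bound follows from Theorem 1 and the trivial error $Kn$.

For the lower bound, let $\lambda=\min\{n\epsilon,\frac16\ln(1/\delta)\}$, so that $\lambda\ge1$ and $\Lambda/6\le\lambda\le\Lambda$. Set

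$$b=\lfloor\lambda/\epsilon\rfloor,\qquad w=\sqrt{\frac d{4000K\lambda}},\qquad\Delta=\min\{w,\tfrac12\},\qquad m=\min\{\lfloor w/\Delta\rfloor,\lfloor n/b\rfloor\}.$$

Then $m\ge1$ and $m\Delta\le w$. Moreover, $Km^2\delta_b\le Kn^2\delta^{5/6}\le(Kn)^{-1/2}\le1/4000$. So the first condition of (5) holds.

Suppose first that $m=\lfloor w/\Delta\rfloor$. Then $m\Delta\ge w/2$, and hence $Qm\Delta^2=\Omega(\min\{d/\lambda,\sqrt{Kd/\lambda}\})$. For large $C$, the assumption on $d$ gives the second condition of (5). Lemma 7.2 then gives error $\Omega(bKw)=\Omega(\sqrt{Kd\lambda}/\epsilon)$.

Otherwise $m=\lfloor n/b\rfloor<\lfloor w/\Delta\rfloor$, which implies $\Delta=1/2$ and $mb\ge n/2$. If the second condition of (5) holds, Lemma 7.2 gives error $\Omega(Kn)$. If it fails, then $Km=O(\ln d)$, and so

$$Kn=O(\lambda\ln(d)/\epsilon)=O\big(\min\{d,\sqrt{d\ln(1/\delta)}\}/\epsilon\big).$$

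In this case, let two parties each simulate $Q$ of the curators, and let one of them also simulate any remaining curator with empty events. The result is a DP protocol for two curators with $Qn$ events each. Theorem 2 gives error $\Omega(Kn)$. ∎

## 8 Revisiting Continual Observation and Multiple Servers

We return to the setting of [7], with one stream of length $T$. For a base $r\ge2$, the *cells* are the intervals $((i-1)r^l,\,ir^l]$ contained in $[T]$.

In a *cell algorithm*, each cell has a mechanism with its own coins that sees only that cell's events. Once the cell is complete, the mechanism may answer any number of adaptive queries. A coordinator, which sees no events, asks the queries and outputs an item in every round. We require the whole record of queries, replies and outputs to be $(\epsilon,\delta)$-DP. `MetaAlgo`, reporting its highest-ranked item, is the special case in which each cell replies once.

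**Corollary 8.1.** *Fix $r\ge2$ and $c\ge1$. Let $T,d$ be sufficiently large and $\delta\le T^{-2}$. If a cell algorithm is $(c,\alpha)$-accurate for the current prefix in each round, then $\alpha=\Omega(R(T,d,\epsilon,\delta))$.*

*Proof.* Let $K=\lfloor c\rfloor+1$ and $L=\lfloor\log_rT\rfloor$, and consider round $t=r^L-1$. The maximal complete cells partition $[t]$, and every complete cell lies inside one of them. The $K$ longest have length at least $n=r^{L-K}\ge T/r^{K+1}$.

Place the events of $K$ curators in these $K$ cells, and leave all other events empty. Each curator simulates the mechanisms inside its own cell. Curator 1 also simulates the coordinator and the remaining cells. The transcript up to round $t$ is $(\epsilon,\delta)$-DP, so Theorem 2 applies. ∎

For $d=T^2$, constant $\epsilon$ and $\delta=T^{-2}$, every cell algorithm thus has error $\Omega(T)$, whatever constant approximation factor it is allowed. Algorithms that see the whole prefix achieve error $\tilde O(T^{1/3})$ [20], and polylogarithmic additive error once a relative error is allowed [23].

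Our last application is to the multi-server model [9, 27]. There are $2n$ users with one event each, and $S\ge2$ servers with no input. They may interact freely over private channels, there is no trusted setup, and the output is public.

**Corollary 8.2.** *Suppose that the view of every coalition of at most $n$ users and $\lceil S/2\rceil$ servers is $(\epsilon,\delta)$-DP for the other users. If $n,d$ are sufficiently large and $\delta\le n^{-2}$, then the selection error is $\Omega(R(n,d,\epsilon,\delta))$. If the views are only computationally DP, and the parameters and error satisfy part 1 of Theorem 3, then OT exists.*

*Proof.* Split the users and the servers as evenly as possible between two curators, who simulate them. Each curator's view is that of an allowed coalition. Apply Theorems 2 and 3. ∎

## 9 Conclusion

We have studied whether private top items can be merged across curators. In the parameter ranges above, a fixed number of curators must either give up a factor equal to their number or accept the error rate of publishing all their counts, however long they interact. For two efficient curators, oblivious transfer is necessary and sufficient for logarithmic error. These results also show that the architecture of `MetaAlgo` cannot achieve worst-case error polylogarithmic in $d$ and $T$ by adding interaction between its cells.

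Two questions remain open here. Theorem 4 assumes $d\ge C\Lambda\ln^2d$, so it does not give the exact rate for many curators under pure DP when $n\epsilon$ is large. Also, when $K$ grows with $\kappa$, we do not know whether every asymptotic improvement over Theorem 4 requires oblivious transfer.
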